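\documentclass[10pt,reqno]{amsart}
\usepackage{amsmath,amssymb}
\usepackage{tikz}
\usepackage[shortlabels]{enumitem}
\usepackage[colorlinks,citecolor=blue,linkcolor=magenta]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\GG}{\mathcal{G}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\BB}{\mathcal{B}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\J}{\mathcal{J}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\Ext}{\mathcal{E}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\indep}{\mathrel{\perp\!\!\!\perp}}
\DeclareMathOperator{\an}{an}
\DeclareMathOperator{\pa}{pa}
\DeclareMathOperator{\dis}{dis}
\DeclareMathOperator{\mb}{mb}
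\DeclareMathOperator{\tail}{tail}
\DeclareMathOperator{\barren}{barren}

\begin{document}
\title[Purely Interventional Mixed Graph Models]{Limits of Pairwise Invariance for Purely Interventional Mixed Graph Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
In a DAG model, interventional distributions that satisfy the expected invariances pair by pair always arise from a common observational distribution.
This is why interventional Markov equivalence of DAGs can be characterized without observational data.
We determine how far this principle extends to acyclic directed mixed graphs, for known targets and strictly positive distributions on finite state spaces.
A graph obeys it for all collections of targets if and only if each of its heads has at most two vertices.
If some target omits at least three vertices, then a collection of targets obeys it for all directed maximal ancestral graphs (MAGs) if and only if one target is contained in all the others.
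For one bidirected graph on six vertices and two targets of size two, deciding from the probability tables whether an observational distribution exists is $\exists\RR$-complete.
Finally, we construct $2^{n^2}$ directed MAGs on $4n$ vertices whose models under $n+2$ experiments are all different, although their models under any $n$ of these experiments coincide.
For these experiments, no choice of intervention nodes reduces equality of models to Markov equivalence of interventional graphs.
\end{abstract}

\maketitle

\section{Introduction}

Experiments help to identify a causal graph because they leave some conditional distributions unchanged.
For directed acyclic graphs (DAGs), the resulting equivalence classes were described by Hauser and B\"uhlmann \cite{HB12} for perfect interventions and by Yang, Katcoff and Uhler \cite{YKU18} for general ones.
Neither description needs a sample from the unperturbed system.
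If every two experiments agree on the factors that neither one targets, then these factors can be multiplied together into an observational distribution.
One may therefore let the experiments take turns as the reference, and nothing is lost \cite[Theorem 3.14]{YKU18}.

Solus \cite{S19} extended this theory to acyclic directed mixed graphs (ADMGs), which allow latent confounding.
In that work an interventional distribution is defined inside the Markov model of the graph, by its invariances relative to an observational distribution.
The theorems on these models assume that the observational distribution is available.
It is suggested in \cite[Section 5]{S19} that the assumption can be removed as for DAGs, and the purely interventional case is proposed for further work in \cite[Section 6]{S19}.
Other treatments of latent confounding do allow the observational distribution to be missing, for controlled interventions \cite{KJSB19}, unknown targets \cite{JKSB20} and hard interventions \cite{ZEK25}.
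Their models are defined by comparing two experiments at a time.

Here we ask whether pairwise comparisons capture the assumption that all experiments perturb one Markov distribution.
For the complete bidirected graph this is the classical marginal problem.
Vorob'ev \cite{V62} found when it is always solvable, and it is NP-hard when the number of variables grows \cite{P91}, although it is a linear program when that number is fixed.
In other graphs the unknown distribution must also satisfy independence constraints, and the invariant quantities include conditional distributions.
The closest result for such graphs is due to Evans and Richardson \cite{ER13}, who determined when their marginal log-linear parametrization of an ADMG model is variation independent.

We first classify the graphs for which pairwise invariance suffices under all targets and, with a mild restriction, the targets for which it suffices in all graphs.
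We then show that no efficiently checkable condition can replace it unless $\mathrm{P}=\mathrm{NP}$, even for two experiments on a fixed graph with six vertices.
Lastly, we turn to equivalence of directed maximal ancestral graphs (MAGs).
If there are at least two targets and no vertex is omitted by exactly one of them, the classes are the same as with observational data.
Without this condition, pairwise comparisons can merge $2^{\Omega(p^2)}$ classes of graphs on $p$ vertices, any two of which are told apart only by $\Omega(p)$ experiments taken together.
All results concern known targets and finite state spaces.

\section{Mixed Graph Models and Interventional Settings}
\label{sec: prelim}

Let $\GG$ be an ADMG on the vertex set $[p]$, and give each variable a finite state space.
We write $\M(\GG)$ for the set of strictly positive distributions that satisfy the conditional independence relations given by $m$-separation in $\GG$ \cite{R03}.
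Every vertex is its own ancestor, and a set $A$ is \emph{ancestrally closed} if $\an(A)=A$.
The \emph{district} $\dis_A(v)$ consists of the vertices joined to $v$ by a path of bidirected edges within $A$, including $v$ itself.
We call $\GG$ a \emph{directed MAG} if no bidirected edge joins a vertex to one of its ancestors, and any two nonadjacent vertices are $m$-separated by some set.

A \emph{head} is a nonempty set $H$ that lies in a single district $D(H)$ of $\an(H)$ and in which no vertex is an ancestor of another.
Its \emph{tail} is
\[
\tail(H):=\bigl(D(H)\cup\pa(D(H))\bigr)\setminus H.
\]
The conditionals $f(x_H\mid x_{\tail(H)})$ are the factors in Richardson's factorization of ADMG models \cite{R09}.

A \emph{local pair} $(v,A)$ consists of an ancestrally closed set $A$ and a vertex $v\in A$ with no child in $A$.
Its \emph{Markov blanket} is
\[
\mb(v,A):=\bigl(\dis_A(v)\cup\pa(\dis_A(v))\bigr)\setminus\{v\}.
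\]
Given a topological order of $\GG$, the pair is \emph{ordered} if $v$ is the last vertex of $A$.

\begin{theorem}[{Richardson \cite{R03}}]
\label{thm: local}
Fix a topological order of $\GG$.
A strictly positive distribution $f$ lies in $\M(\GG)$ if and only if
$f(x_v\mid x_{A\setminus v})=f(x_v\mid x_{\mb(v,A)})$
for every ordered local pair $(v,A)$.
\end{theorem}

Every local pair is ordered for some topological order, so a member of $\M(\GG)$ satisfies this identity for all local pairs.

\subsection{Invariant factors}

For a \emph{target} $I\subseteq[p]$, the graph $\GG^I$ is obtained by adding a node $\omega$ and the edges $\omega\rightarrow i$ for $i\in I$.
For a finite nonempty multiset $\I$ of targets, the \emph{interventional graph} $\GG^\I$ has one such node for each member of $\I$.
We write $f\sim_I g$ if $f,g\in\M(\GG)$ and
\[
f(x_B\mid x_C)=g(x_B\mid x_C)
\quad\text{whenever $C$ $m$-separates $B$ from $\omega$ in $\GG^I$.}
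\]
The $\I$-Markov property of \cite[Definition 7]{S19} says that $f^{(\emptyset)}\sim_I f^{(I)}$ for all $I\in\I$, because conditioning on the other intervention nodes has the same effect as deleting them.

We say that $I$ \emph{protects} a head $H$ if $D(H)\cap I=\emptyset$, and that it protects a local pair $(v,A)$ if $\dis_A(v)\cap I=\emptyset$.
The next lemma is a direct consequence of Theorem~\ref{thm: local}.
Its proof, like the others, is in the appendix.

\begin{lemma}
\label{lem: invariance}
Fix a topological order of $\GG$. For $f,g\in\M(\GG)$ the following are equivalent:
\begin{enumerate}[1.]
\item $f\sim_I g$.
\item $f(x_v\mid x_{A\setminus v})=g(x_v\mid x_{A\setminus v})$ for every local pair protected by $I$.
\item The same holds for every ordered local pair protected by $I$.
\item Every strictly positive distribution of $(\omega,X)$, with $\omega$ binary and with $f$ and $g$ as the two conditional laws of $X$, lies in $\M(\GG^I)$.
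\item $f(x_H\mid x_{\tail(H)})=g(x_H\mid x_{\tail(H)})$ for every head protected by $I$.
\end{enumerate}
These conditions imply $f(x_A)=g(x_A)$ for every ancestrally closed $A$ disjoint from $I$.
If $[p]\setminus I$ is ancestrally closed, they hold if and only if $f(x_{[p]\setminus I})=g(x_{[p]\setminus I})$.
\end{lemma}

In particular, $\sim_I$ is an equivalence relation on $\M(\GG)$, and it becomes weaker as $I$ grows.
Several of our examples use variables with values $\pm1$ and the \emph{parity distributions}
\[
\pi_W(x):=2^{-p}\Bigl(1+\rho\prod_{v\in W}x_v\Bigr),\qquad \emptyset\neq W\subseteq[p],\quad 0<\rho<1.
\]
Unless stated otherwise, $\rho=3/4$.

\begin{remark}
\label{rmk: correction}
In \cite[Definition 6]{S19} a factor is declared invariant as soon as $H\cap I=\emptyset$.
This requires too much.
Consider the graph with edges $1\leftrightarrow2\leftrightarrow3$ and $1\rightarrow3$, and let $f=\pi_{\{1,2\}}$.
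Randomizing $X_1$ gives the uniform distribution $g$, and $f\sim_{\{1\}}g$.
The head $\{2,3\}$ avoids the target, but its tail is $\{1\}$ and $f(x_2,x_3\mid x_1)\neq g(x_2,x_3\mid x_1)$.
So \cite[Theorem 4]{S19} needs $D(H)\cap I=\emptyset$ in place of $H\cap I=\emptyset$.
We work with the $\I$-Markov property throughout.
For DAGs and bidirected graphs $D(H)=H$, and the two definitions agree.
\end{remark}

\subsection{Settings without an observational distribution}

A \emph{setting} is a family $(f^{(I)})_{I\in\I}$ of distributions, one for each member of $\I$.

\begin{definition}
\label{def: settings}
A setting is \emph{pairwise invariant} if $f^{(I)}\sim_{I\cup J}f^{(J)}$ for all $I,J\in\I$.
A \emph{baseline} for it is a distribution $h\in\M(\GG)$ with $h\sim_I f^{(I)}$ for all $I\in\I$.
We write $\M_\I(\GG)$ for the set of pairwise invariant settings, and $\Ext_\I(\GG)$ for the set of settings that have a baseline.
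\end{definition}

Thus $\Ext_\I(\GG)$ consists of the settings obtainable by intervening on some observational distribution in the model, while $\M_\I(\GG)$ is the corrected form of \cite[equation (6)]{S19}.
Transitivity of $\sim_{I\cup J}$ gives $\Ext_\I(\GG)\subseteq\M_\I(\GG)$, and equality holds if $\emptyset\in\I$.
When we say that two such sets are equal, we mean that they are equal for all finite state spaces.

Our basic obstruction to a baseline is the Boole--Bell inequality (see \cite{P91})
\begin{equation}
\label{eqn: boole}
\xi+\eta-\xi\eta\leq1\qquad\text{for }\xi,\eta\in\{\pm1\},
\end{equation}
which is strict exactly when $\xi=\eta=-1$.

\begin{example}
\label{ex: path}
Let $\GG$ be $1\leftrightarrow2\leftrightarrow3$, with targets $\{1\}$ and $\{3\}$.
Take $f^{(\{1\})}=\pi_{\{2,3\}}$ and $f^{(\{3\})}=\pi_{\{1,2\}}$.
Both are Markov and they agree on $X_2$, so the setting is pairwise invariant.
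A baseline would have $\EE[X_1X_2]=\EE[X_2X_3]=3/4$.
It would also have $\EE[X_1X_3]=0$, since $X_1$ is uniform and independent of $X_3$.
This contradicts \eqref{eqn: boole} for $\xi=X_1X_2$ and $\eta=X_2X_3$.
The two invariant margins do have a joint extension here, but not a Markov one.
\end{example}

\section{When Pairwise Invariance Suffices}
\label{sec: dichotomies}

We can now identify the largest class of ADMGs to which the principle behind \cite[Theorem 3.14]{YKU18} extends.

\begin{theorem}
\label{thm: graphs}
For an ADMG $\GG$ the following are equivalent:
\begin{enumerate}[1.]
\item Every head of $\GG$ has at most two vertices.
\item $\Ext_\I(\GG)=\M_\I(\GG)$ for every collection of targets $\I$.
\item For binary variables and any three single-vertex targets, every pairwise invariant setting has a baseline.
\end{enumerate}
\end{theorem}

Condition 1 is also the condition under which the parametrization of \cite[Section 5]{ER13} is variation independent, and the implication from 1 to 2 is close in spirit to that result.
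Our proof builds the baseline directly, as a product of conditionals that are uniform or are taken from the experiments.
The converse shows that the obstruction belongs to the model, so no other choice of parameters avoids it.

One might instead hope to keep all graphs and restrict the design.
If one target is contained in all the others, then its experiment is itself a baseline.
Apart from designs in which every experiment targets nearly all vertices, this is the only possibility.

\begin{theorem}
\label{thm: targets}
Suppose that some target in $\I$ omits at least three vertices of $[p]$.
Then $\Ext_\I(\GG)=\M_\I(\GG)$ for every directed MAG $\GG$ on $[p]$ if and only if some target in $\I$ is contained in all the others.
\end{theorem}

In particular, a baseline can fail to exist for two complementary targets, although the two experiments then share no invariance.
This happens for the left-hand graph of Figure~\ref{fig: graphs}, with targets $\{s\}$ and $\{w,y,b\}$.

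\begin{figure}
\centering
\begin{tikzpicture}[thick,scale=0.45,v/.style={circle,draw,inner sep=1pt,minimum size=14pt}]
\node[v] (s) at (0,3) {$s$};
\node[v] (w) at (0,0) {$w$};
\node[v] (y) at (3,0) {$y$};
\node[v] (b) at (3,3) {$b$};
\draw[<->] (s)--(w);
\draw[<->] (w)--(y);
\draw[<->] (y)--(b);
\draw[->] (s)--(b);
\node[v] (s1) at (9,3) {$s$};
\node[v] (s2) at (9,0) {$s'$};
\node[v] (t1) at (16,3) {$t$};
\node[v] (t2) at (16,0) {$t'$};
\node[v] (yy) at (12.5,1) {$y$};
\node[v] (j) at (12.5,4) {$j$};
\draw[<->] (s1)--(s2);
\draw[<->] (t1)--(t2);
\draw[<->] (yy)--(s1);
\draw[<->] (yy)--(s2);
\draw[<->] (yy)--(t1);
\draw[<->] (yy)--(t2);
\draw[<->] (yy)--(j);
\end{tikzpicture}
\caption{Left: a directed MAG used in the proof of Theorem~\ref{thm: targets}. Right: the graph $\BB$ of Theorem~\ref{thm: hard}.}
\label{fig: graphs}
\end{figure}

\section{The Complexity of Finding a Baseline}
\label{sec: complexity}

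Since pairwise invariance does not describe $\Ext_\I(\GG)$, it is natural to look for further conditions that do.
Fix $\GG$ and $\I$, and consider the problem of deciding whether a setting has a baseline.
The input is one table of rational probabilities for each experiment, and only the state spaces are allowed to grow.
If $\emptyset\in\I$, Lemma~\ref{lem: invariance} solves this problem in polynomial time.

Let $\BB$ be the bidirected graph on $\{s,s',t,t',j,y\}$ with the edges $s\leftrightarrow s'$ and $t\leftrightarrow t'$ and an edge between $y$ and each other vertex.
Its Markov property says only that $X_{\{s,s'\}}$, $X_{\{t,t'\}}$ and $X_j$ are mutually independent.
A baseline is a Markov distribution that agrees with each $f^{(I)}$ on the margin outside $I$, and this description makes sense even for distributions with zeros.
We measure the distance between two settings by the largest total variation distance between corresponding members.
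Recall that $\exists\RR$ is the class of problems reducible in polynomial time to solvability of polynomial equations and inequalities over $\RR$. It contains NP.

\begin{theorem}
\label{thm: hard}
Let $\I=\{\{s',t'\},\{s,t\}\}$.
\begin{enumerate}[1.]
\item Deciding whether a setting lies in $\Ext_\I(\BB)$ is $\exists\RR$-complete.
\item Let $N$ be the number of cells in each table.
It is NP-hard to distinguish settings in $\Ext_\I(\BB)$ from settings at distance at least $1/(40N)$ from every setting with a baseline, even if the latter settings and their baselines may have zeros.
\end{enumerate}
In both reductions every instance is pairwise invariant.
Every instance in $\Ext_\I(\BB)$ arises from a DAG with latent projection $\BB$ by randomizing the targeted variables.
\end{theorem}

Part 2 shows that the difficulty is not an effect of strict positivity or of extreme numerical precision.
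By the last sentence, it also persists if $\Ext_\I(\BB)$ is replaced by any subset that retains the settings generated by latent variable models.
Since $\BB$ is bidirected, the theorem applies to \cite[Definition 6]{S19} as written.

One experiment always has a baseline, so the number of targets in Theorem~\ref{thm: hard} is optimal.
Unless $\mathrm{P}=\mathrm{NP}$, so are their sizes.

\begin{proposition}
\label{prop: LP}
Fix an ADMG $\GG$ and a collection $\I$ that contains a single-vertex target.
Then membership in $\Ext_\I(\GG)$ can be decided in polynomial time.
\end{proposition}

\section{Equivalence Classes without Observational Data}
\label{sec: equivalence}

Two graphs could have equal models for a simple reason even when membership in these models is hard to test.
We therefore consider separately whether the graphical characterization in \cite[Theorem 6]{S19} survives.
Call $\GG$ and $\HH$ \emph{$K$-equivalent}, for $K\subseteq[p]$, if $\GG^K$ and $\HH^K$ are Markov equivalent.

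\begin{proposition}
\label{prop: sandwich}
Let $\GG$ and $\HH$ be directed MAGs on $[p]$, and let $\I$ have at least two members.
Consider the following statements:
\begin{enumerate}[1.]
\item $\GG$ and $\HH$ are $I$-equivalent for every $I\in\I$.
\item $\Ext_\I(\GG)=\Ext_\I(\HH)$.
\item $\M_\I(\GG)=\M_\I(\HH)$.
\item $\GG$ and $\HH$ are $(I\cup J)$-equivalent for all distinct members $I,J$ of $\I$.
\end{enumerate}
Then $1\Rightarrow2\Rightarrow3\Leftrightarrow4$.
If no vertex is omitted by exactly one member of $\I$, all four statements are equivalent.
\end{proposition}

Statement 1 describes the classes obtained when the observational distribution is added to the data, and statement 4 is the analogue of the criterion for DAGs.
The last hypothesis holds, for example, for three or more distinct single-vertex targets.
Our final theorem shows how badly the analogy fails without it.
As in \cite{HB12}, a collection is \emph{conservative} if each vertex is omitted by some target.

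\begin{theorem}
\label{thm: order}
For all $n,k\geq1$ there are $2^{n^2}$ directed MAGs on $3n+k$ vertices and a conservative collection $\I$ of $k+2$ targets with the following properties:
\begin{enumerate}[1.]
\item $\M_\I(\GG)$ is the same for all of these graphs.
\item For each subcollection $\J$ of $\I$ with at most $k$ members, $\Ext_\J(\GG)$ is the same for all of these graphs.
\item The sets $\Ext_\I(\GG)$ are all different, already for binary variables.
\end{enumerate}
Moreover, there is no collection of targets $\J$ such that, for all directed MAGs $\GG$ and $\HH$ on these vertices, $\Ext_\I(\GG)=\Ext_\I(\HH)$ holds exactly when $\GG^\J$ and $\HH^\J$ are Markov equivalent.
\end{theorem}

With $k=n$ and $p=4n$, one class of the pairwise criterion splits into at least $2^{p^2/16}$ classes.
Only the constant in this exponent can be improved, since there are $2^{O(p^2)}$ graphs.
For DAGs, by contrast, two experiments at a time determine the class.

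\section{Discussion}

For DAGs, assuming access to the observational distribution is a convenience.
For mixed graphs, the existence of that distribution is a testable hypothesis in its own right.
It can fail for a pairwise invariant setting as soon as there is a head with three vertices.
It can be hard to test, and it can distinguish graphs with identical invariances.
Procedures that compare experiments in pairs remain sound, and Theorem~\ref{thm: graphs} and Proposition~\ref{prop: sandwich} give conditions under which they determine the model or its equivalence class.

We have not characterized when $\Ext_\I(\GG)=\Ext_\I(\HH)$ if some vertex is omitted by exactly one target, nor the individual pairs $(\GG,\I)$ with $\Ext_\I(\GG)=\M_\I(\GG)$.
Theorem~\ref{thm: order} concerns Markov models, as in \cite{S19}, and we do not claim that its separating settings come from latent variable DAGs.
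The distinctions that experiments can make between latent variable models are studied in \cite{AWS24}.

\appendix

\section{Preliminary Results and the Proof of Lemma~\ref{lem: invariance}}

Let $\barren(D)$ be the set of vertices of $D$ with no other descendant in $D$.
Suppose that $(v,A)$ is a local pair, and put $D=\dis_A(v)$ and $H=\barren(D)$.
Then $\an(H)=\an(D)\subseteq A$, so $D$ is a district of $\an(H)$. Hence
\begin{equation}
\label{eqn: head}
\text{$H$ is a head,}\qquad v\in H,\qquad D(H)=D\subseteq\an(H).
\end{equation}

\subsection{Proof of Lemma~\ref{lem: invariance}}
$1\Rightarrow2$.
Let $(v,A)$ be a local pair, and consider a path in $\GG^I$ that $m$-connects $\omega$ and $v$ given $A\setminus v$.
Its inner vertices lie in $\an(A)=A$, so they are all colliders.
As $v$ has no child in $A$, the path has the form $\omega\rightarrow i\leftrightarrow\cdots\leftrightarrow v$, where possibly $i=v$.
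Then $i\in I\cap\dis_A(v)$.
So no such path exists if the pair is protected.

$2\Rightarrow3$ and $4\Rightarrow1$ are immediate.

$3\Rightarrow4$.
We apply Theorem~\ref{thm: local} to $\GG^I$, with $\omega$ placed first.
Let $(v,A)$ be an ordered local pair of $\GG$.
If it is not protected, the blanket of $(v,A\cup\omega)$ is $\mb(v,A)\cup\omega$, and the required identity holds because $f,g\in\M(\GG)$.
If it is protected, the blanket is $\mb(v,A)$, and statement 3 removes the dependence on $\omega$.
The only other ordered local pairs of $\GG^I$ with $v\neq\omega$ are the pairs $(v,A)$ with $A\cap I=\emptyset$.
Their identities follow from those for $(v,A\cup\omega)$.

$2\Rightarrow5$.
Let $H=\{v_1,\ldots,v_m\}$ be protected, and put $A_i=\an(H)\setminus\{v_{i+1},\ldots,v_m\}$.
Each $(v_i,A_i)$ is a local pair whose district lies in $D(H)$.
It is therefore protected, and its blanket lies in $H\cup\tail(H)$.
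For both $f$ and $g$, the product of the corresponding $m$ conditionals is the conditional of $X_H$ given $X_{\tail(H)}$.

$5\Rightarrow2$.
For a protected local pair $(v,A)$, the head in \eqref{eqn: head} is protected, and $H\cup\tail(H)=\mb(v,A)\cup v$.
Its factor determines the conditional of $X_v$ given $X_{\mb(v,A)}$.

The claim about ancestrally closed sets follows from statement 2 and the chain rule.
If $[p]\setminus I$ is ancestrally closed, it contains every protected head together with its tail, so equality of this margin gives statement 5.
\hfill$\square$

\subsection{Other tools}

\begin{lemma}
\label{lem: parity}
Suppose that $W$ is connected by bidirected edges of $\GG$ within $W$.
Then $\pi_W\in\M(\GG)$.
If $W\cap I\neq\emptyset$, then $\pi_W$ is related by $\sim_I$ to the uniform distribution.
\end{lemma}

\begin{proof}
For a local pair $(v,A)$, the conditional $\pi_W(x_v\mid x_{A\setminus v})$ is uniform unless $v\in W\subseteq A$.
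In that case it depends only on $x_W$, and $W\subseteq\dis_A(v)$.
Now apply Theorem~\ref{thm: local} and Lemma~\ref{lem: invariance}.
\end{proof}

Every DAG has a strictly positive distribution on binary variables whose conditional independence relations are exactly its $d$-separations \cite{M95}.
Replacing each bidirected edge by a latent common parent and marginalizing gives such a \emph{faithful} distribution for every ADMG.

A path $\langle v_0,v_1,\ldots,v_m,w,c\rangle$ with $m\geq1$ is \emph{discriminating} for $w$ if $v_0$ and $c$ are nonadjacent and each of $v_1,\ldots,v_m$ is a collider on the path and a parent of $c$.

\begin{theorem}[{Spirtes and Richardson \cite{SR97}}]
\label{thm: SR}
Two MAGs are Markov equivalent if and only if they have the same adjacencies and v-structures and, whenever a path is discriminating for $w$ in both, $w$ is a collider on it in both or in neither.
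\end{theorem}

If $\GG$ is a directed MAG, then so is $\GG^\I$; see also \cite[Proposition 15]{S19}.
Indeed, a separating set in $\GG$ still separates once the intervention nodes are added to it.
An intervention node is separated from any node not adjacent to it by the parents of that node.

\section{Proofs for Section~\ref{sec: dichotomies}}

\subsection{Proof of Theorem~\ref{thm: graphs}}
The implication $2\Rightarrow3$ is trivial.

$3\Rightarrow1$.
Suppose that $H$ is a head with at least three vertices.
Take a spanning tree of bidirected edges on $D(H)$, and delete leaves outside $H$ until there are none.
Let $W$ be the remaining vertex set.
Choose two leaves $a,c\in H$ and a third vertex $b\in H$.
Put
\[
f^{(\{a\})}=\pi_{W\setminus a},\qquad f^{(\{c\})}=\pi_{W\setminus c},
\]
and let $f^{(\{b\})}$ be uniform.
The sets $W\setminus a$ and $W\setminus c$ are connected, and each meets every two-element subset of $\{a,b,c\}$.
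By Lemma~\ref{lem: parity}, the setting is pairwise invariant.

Let $\xi$ and $\eta$ be the products of the variables in $W\setminus a$ and in $W\setminus c$, so that $\xi\eta=X_aX_c$.
For $v\in\{a,b,c\}$ the set $\an(H)\setminus v$ is ancestrally closed, so a baseline agrees on it with $f^{(\{v\})}$.
A baseline would therefore have $\EE[\xi]=\EE[\eta]=3/4$ and $\EE[\xi\eta]=0$, contrary to \eqref{eqn: boole}.

$1\Rightarrow2$.
We use induction on the number of vertices, the case of no vertices being trivial.
Let $(f^{(I)})_{I\in\I}$ be pairwise invariant, and let $v$ be the last vertex in a topological order.
The heads and local pairs of $\GG-v$ are heads and local pairs of $\GG$.
So the margins on $[p]\setminus v$ form a pairwise invariant setting for $\GG-v$ and the targets $I\setminus v$.
By induction they have a baseline $h'$.
It remains to choose a conditional law for $X_v$ so that the conditions of Theorem~\ref{thm: local} and Lemma~\ref{lem: invariance}(3) hold at all pairs $(v,A)$.

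\emph{Step 1: the districts $\dis_A(v)$ form a chain.}
Let $D_i=\dis_{A_i}(v)$ for ancestrally closed sets $A_1,A_2$ containing $v$.
Put $A=\an(D_1\cup D_2)$ and $D=\dis_A(v)\supseteq D_1\cup D_2$.
By \eqref{eqn: head} and the hypothesis, $\barren(D)=\{v,u\}$, where possibly $u=v$.
The vertex $u$ has a descendant in $D_1\cup D_2$, which can only be $u$ itself.
Say $u\in D_1$.
Then $D\subseteq\an(\{v,u\})\subseteq A_1$, and so $D_2\subseteq D\subseteq D_1$.

\emph{Step 2: the construction.}
If no pair $(v,A)$ is protected by any target, let $X_v$ be uniform and independent of the other variables. This gives a baseline.
Otherwise, let $D$ be the largest district in the chain that is disjoint from some target $I$.
Put $B=\an(D)$, so that $\dis_B(v)=D$, and write $f=f^{(I)}$.
Define
\[
h(x):=h'(x_{[p]\setminus v})\,f(x_v\mid x_{\mb(v,B)}).
\]
If $\dis_A(v)\supsetneq D$, then no target protects $(v,A)$.
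Also $\mb(v,B)\subseteq\mb(v,A)$, so $h$ satisfies the identity of Theorem~\ref{thm: local} at this pair.
For the other pairs we claim that
\begin{equation}
\label{eqn: claim}
h(x_v\mid x_{A\setminus v})=f(x_v\mid x_{A\setminus v})\qquad\text{whenever }\dis_A(v)\subseteq D.
\end{equation}
This will finish the proof.
It gives the Markov identity at $(v,A)$, because $f\in\M(\GG)$.
And if a target $J$ protects $(v,A)$, then so does $I\cup J$, so the right side of \eqref{eqn: claim} equals $f^{(J)}(x_v\mid x_{A\setminus v})$.

\emph{Step 3: proof of \eqref{eqn: claim}.}
Let $D'=\dis_{A\cup B}(v)\supseteq D$, and write $\barren(D')=\{v,u\}$.
Since $u$ lies in $A$ or in $B$, so does all of $D'\subseteq\an(\{v,u\})$.
In either case $D'\subseteq D$.
Thus $D'=D$, and the identity in \eqref{eqn: claim} holds for the set $A\cup B$.

Now delete the vertices of $B\setminus A$ in reverse topological order.
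Suppose that the identity holds for the current set $C$, and let $w$ be the next vertex to be deleted.
The set $C$ is ancestrally closed, and $w$ has no child in $C$.
If $w\notin\dis_C(v)$, then $w\notin\mb(v,C)$.
The common conditional of $X_v$ given $X_{C\setminus v}$ then does not depend on $x_w$, so the identity holds for $C\setminus w$.
If $w\in\dis_C(v)\subseteq D$, then $(w,C\setminus v)$ is a local pair of $\GG-v$ protected by $I$.
As $h'$ is a baseline,
\[
h(x_w\mid x_{C\setminus\{v,w\}})=f(x_w\mid x_{C\setminus\{v,w\}}).
\]
Multiplying this by the identity for $C$ and summing over $x_w$ gives the identity for $C\setminus w$.
\hfill$\square$

\subsection{Proof of Theorem~\ref{thm: targets}}
If $I\subseteq J$ for all $J\in\I$, then pairwise invariance gives $f^{(I)}\sim_J f^{(J)}$ for all $J$, so $f^{(I)}$ is a baseline.

Suppose that no target is contained in all the others.
Call a set \emph{spared} if it is disjoint from some target.
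The maximal spared sets are complements of targets, and there are at least two of them.

\emph{Case 1: two maximal spared sets $S$ and $S'$ share a vertex $y$.}
Their union is not spared.
Let $W$ be minimal among the subsets of $S\cup S'$ that contain $y$ and are not spared.
Choose $a\in W\setminus S$ and $c\in W\setminus S'$.
Then $a,c,y$ are distinct, and $W\setminus a$ and $W\setminus c$ are spared.
Let $\GG$ have a bidirected edge between every two vertices of $W$ except $a$ and $c$, and no other edges.

Let $f^{(I)}$ be $\pi_{W\setminus a}$ if $I$ is disjoint from $W\setminus a$, let it be $\pi_{W\setminus c}$ if $I$ is disjoint from $W\setminus c$, and let it be uniform otherwise.
The first two cases exclude each other because $W$ is not spared.
If $f^{(I)}\neq f^{(J)}$ and one of them is a parity distribution $\pi_T$, then the target of the other meets $T$.
By Lemma~\ref{lem: parity}, both are then related by $\sim_{I\cup J}$ to the uniform distribution.
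So the setting is pairwise invariant.

Under a baseline, the products over $W\setminus a$ and over $W\setminus c$ both have mean $3/4$.
Their product $X_aX_c$ has mean $0$, since $X_a$ is uniform and independent of $X_c$.
This contradicts \eqref{eqn: boole}.

\emph{Case 2: the maximal spared sets are pairwise disjoint.}
By hypothesis one of them, $S$, contains three vertices $w,y,b$.
Choose $s$ in another.
Let $\GG$ have the edges $s\leftrightarrow w\leftrightarrow y\leftrightarrow b$ and $s\rightarrow b$ only.
This is a directed MAG, and its Markov property on these four vertices consists of $X_s\indep X_y$ and $X_w\indep X_b\mid X_s$.
All other variables will be uniform and independent.

Define $f\in\M(\GG)$ by $f(X_s=1)=3/4$ and
\[
8f(x_w,x_y,x_b\mid x_s)=
\begin{cases}
1+\tfrac34x_wx_y&\text{if }x_s=1,\\[2pt]
1+\tfrac34x_yx_b&\text{if }x_s=-1.
\end{cases}
\]
Let $g$ be a positive product distribution with $g(X_s=-1)=3/4$.
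Assign $f$ to the targets whose complements meet $S$, and $g$ to the others.
A complement that meets $S$ is contained in $S$.
So two targets of different kinds have union $[p]$, and the setting is pairwise invariant.

The target $[p]\setminus S$ protects the head $\{w,y\}$, whose tail is empty, and the head $\{y,b\}$, whose tail is $\{s\}$.
A target of the second kind protects the head $\{s\}$.
A baseline would thus have $\EE[X_wX_y]=\EE[X_yX_b]=9/16$ and $\EE[X_b\mid X_s]=0$.
Together with $X_w\indep X_b\mid X_s$, the last identity gives $\EE[X_wX_b]=0$.
Again this contradicts \eqref{eqn: boole}.
\hfill$\square$

\section{Lemmata and Proofs for Section~\ref{sec: complexity}}

We encode systems of strict bilinear inequalities.
A \emph{three-term system} has unknowns $u\in\RR^{n\times3}$ and $v\in\RR^n$, and consists of the inequalities
\[
Q_j(u,v):=\sum_{k=1}^3\sigma_{jk}\,u_{a(j),k}\,v_{b(j,k)}>0,\qquad j\in[m],
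\]
where $\sigma_{jk}\in\{\pm1\}$ and $a(j),b(j,k)\in[n]$ are given.

Let $\Omega=(\mathbb{Z}/2)^r$ with $n<2^r\leq2n$, and let $\chi_1,\ldots,\chi_n\colon\Omega\to\{\pm1\}$ be distinct nontrivial characters.
We use the name of a vertex of $\BB$ also for the value of its variable, and choose the state spaces
\[
s=(\kappa,\zeta)\in[3]\times\Omega,\qquad t\in\Omega,\qquad j\in[m],\qquad s',t',y\in\{\pm1\}.
\]
The number of cells $N=24\cdot4^rm$ lies between $24n^2m$ and $96n^2m$.
Put $\varphi_{ak}(s):=\one[\kappa=k]\,\chi_a(\zeta)$ and
\[
\alpha(s,t,j):=\sum_{k=1}^3\sigma_{jk}\,\varphi_{a(j),k}(s)\,\chi_{b(j,k)}(t),\qquad \beta(s',t'):=s't'.
\]
Both functions take values $\pm1$.
For a rational number $0\leq c<1$, let $\rho=(1+c)/2$, and define the setting $F_c$ by
\[
f^{(\{s',t'\})}:=\frac{1+\rho y\alpha}{N},\qquad f^{(\{s,t\})}:=\frac{1+\rho y\beta}{N}.
\]
Both distributions become uniform when $y$ is summed out, and both have uniform margin on $(j,y)$.
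So $F_c\in\M_\I(\BB)$.

\begin{lemma}
\label{lem: sound}
Suppose that the system has no solution.
Then $F_0\notin\Ext_\I(\BB)$.
Moreover, $F_c$ is at distance at least $c/(4m)$ from every setting with a baseline, even if zeros are allowed.
\end{lemma}

\begin{proof}
Let $h$ be any distribution under which $(s,s')$, $(t,t')$ and $j$ are independent.
Put $u_{ak}=\EE_h[\varphi_{ak}(s)s']$ and $v_b=\EE_h[\chi_b(t)t']$.
There is an index $i$ with $Q_i(u,v)\leq0$.
Write $\one_i$ for the indicator of $j=i$.
By independence, $\EE_h[\alpha\beta\one_i]=h(j=i)\,Q_i(u,v)\leq0$.
Applying \eqref{eqn: boole} to $y\alpha$ and $y\beta$ gives
\begin{equation}
\label{eqn: test}
\EE_h\bigl[(y\alpha-\tfrac12)\one_i\bigr]+\EE_h\bigl[(y\beta-\tfrac12)\one_i\bigr]\leq0.
\end{equation}
If $h$ is strictly positive, the inequality is strict, since the event that $j=i$ and $\alpha=\beta=-y$ is nonempty.

The first term of \eqref{eqn: test} depends only on the margin of $(s,t,j,y)$, and the second only on the margin of $(s',t',j,y)$.
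Evaluated on the two members of $F_c$, they sum to $(2\rho-1)/m=c/m$.
For $c=0$ this rules out a strictly positive baseline.
Each integrand takes values in an interval of length $2$.
So if $h$ is a baseline for a setting at distance $\delta$ from $F_c$, then $c/m\leq4\delta$.
\end{proof}

\begin{lemma}
\label{lem: complete}
Suppose that $Q_j(u,v)>c$ for all $j$, where $|u_{ak}|\leq1/(12n)$ and $|v_b|\leq1/(4n)$.
Then $F_c\in\Ext_\I(\BB)$, and $F_c$ arises from a DAG with latent projection $\BB$ by randomizing the targeted variables.
\end{lemma}

\begin{proof}
All expectations in this proof are taken under the uniform distribution.
Let
\[
U(s):=3\sum_{a,k}u_{ak}\varphi_{ak}(s),\qquad V(t):=\sum_bv_b\chi_b(t).
\]
These functions have mean zero and absolute value at most $1/4$.
By orthogonality, $\EE[\varphi_{ak}U]=u_{ak}$ and $\EE[\chi_bV]=v_b$.
Hence
\[
\gamma(j):=\EE[\alpha UV\mid j]=Q_j(u,v)
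\]
satisfies $c<\gamma\leq1/16$, and $\theta(j):=\rho/(1+\gamma(j))$ is less than $1/2$.
Define
\[
\Delta:=(1+Us')(1+Vt'),\qquad
M:=\theta\bigl[(\alpha+\beta)\Delta+(1-\alpha\beta)(\gamma\alpha-UV)\bigr],
\]
and let $h:=(\Delta+yM)/N$.

We have $\Delta\geq9/16$.
Where $\alpha=\beta$, we have $|M|=2\theta\Delta<\Delta$.
Where $\alpha\neq\beta$, we have $|M|=2\theta|\gamma\alpha-UV|\leq1/8<\Delta$.
So $h$ is strictly positive.
Summing out $y$ leaves $2\Delta/N$, a probability distribution under which $(s,s')$, $(t,t')$ and $j$ are independent.
Thus $h\in\M(\BB)$.

It remains to compare margins.
Averaging over $s'$ and $t'$ sends $\Delta$ to $1$, sends $\beta$ to $0$, and sends $\beta\Delta$ to $UV$.
Therefore
\[
\EE[M\mid s,t,j]=\theta(\alpha+UV+\gamma\alpha-UV)=\rho\alpha.
\]
Next, $\alpha$ has mean zero in $s$ for fixed $(t,j)$, and mean zero in $t$ for fixed $(s,j)$.
So averaging over $s$ and $t$ sends $\Delta$ to $1$ and $\alpha\Delta$ to $\gamma\beta$.
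It sends both $\gamma\alpha-UV$ and $\alpha(\gamma\alpha-UV)$ to $0$.
Therefore
\[
\EE[M\mid s',t',j]=\theta(\gamma\beta+\beta)=\rho\beta.
\]
These identities show that $h$ is a baseline for $F_c$.

Finally, take three independent latent variables with the laws under $h$ of $(s,s')$, of $(t,t')$ and of $j$.
Let the five corresponding observed variables copy their latent values, and draw $y$ from its conditional law under $h$ given these latent values.
This DAG has latent projection $\BB$ and observed distribution $h$.
Replacing the variables of either target by independent uniform variables leaves the margin of the other four unchanged, and so gives the corresponding member of $F_c$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm: hard}}
\emph{Part 1.}
The conditions on a baseline form a polynomial-size system of equations and strict inequalities in its $N$ entries, so the problem is in $\exists\RR$.

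For hardness, consider the problem of deciding whether a given matrix $(S_{al})$ with entries $\pm1$ is the sign pattern of a real matrix of rank at most three.
Stretchability of simple pseudoline arrangements reduces to it in polynomial time \cite[Lemma 2.4]{BK15}; see also \cite{BFGJK09}.
That stretchability problem is $\exists\RR$-complete \cite{M88,S91,M14}.
The rank condition asks for vectors $u_a,v_l\in\RR^3$ with $S_{al}\sum_ku_{ak}v_{lk}>0$ for all $a$ and $l$.
Listing the coordinates $v_{lk}$ as a single vector makes this a three-term system.
Any solution can be scaled to meet the bounds of Lemma~\ref{lem: complete} with $c=0$.
By Lemmas~\ref{lem: sound} and~\ref{lem: complete}, the system is solvable if and only if $F_0\in\Ext_\I(\BB)$.

\emph{Part 2.}
We reduce from 3-SAT.
Use one row $u_a$ for each clause $a$, one unknown $v_x$ for each Boolean variable $x$, and two further unknowns $v_0$ and $v_\ast$.
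Let $n$ be the larger of the number of rows and the number of coordinates of $v$.
If the $k$th literal of clause $a$ has variable $x(a,k)$ and sign $\varepsilon_{ak}$, impose
\[
\sum_{k=1}^3\varepsilon_{ak}u_{ak}v_{x(a,k)}>0,
\qquad
u_{ak}v_0\pm\sum_{l\neq k}u_{al}v_\ast>0\quad(k=1,2,3),
\]
with both choices of sign in the second group.

In any solution $u_{ak}v_0>0$ for all $a$ and $k$.
After negating all unknowns if necessary, every $u_{ak}$ is positive.
Each clause then has a literal with $\varepsilon_{ak}v_{x(a,k)}>0$, so the formula is satisfiable.

Conversely, given a satisfying assignment, put $v_x=\pm1$ accordingly, $v_0=1$ and $v_\ast=0$.
Let $u_{ak}=3$ for one true literal of each clause, and $u_{ak}=1$ for the other two.
Every left side is then at least $1$.
Dividing $u$ by $36n$ and $v$ by $4n$ meets the bounds of Lemma~\ref{lem: complete} and leaves $Q_j\geq1/(144n^2)$.

Take $c=1/(200n^2)$.
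If the formula is satisfiable, then $F_c\in\Ext_\I(\BB)$.
If it is not, the distance in Lemma~\ref{lem: sound} is at least $1/(800n^2m)\geq1/(40N)$.
The last assertion of the theorem is part of Lemma~\ref{lem: complete}.
\hfill$\square$

\subsection{Proof of Proposition~\ref{prop: LP}}
Let $\{s\}\in\I$, write $f=f^{(\{s\})}$, and fix a topological order.
First check that every $f^{(I)}$ lies in $\M(\GG)$.
We then impose two kinds of linear equations on an unknown positive distribution $h$.

For each $I\in\I$ and each ordered local pair $(v,A)$ that it protects, require
\[
h(x_A)=f^{(I)}(x_v\mid x_{A\setminus v})\,h(x_{A\setminus v}).
\]
For each ordered local pair $(v,A)$ with $s\in D:=\dis_A(v)$, let $A_{<w}$ be the set of vertices of $A$ that precede $w$, and put
\[
r(x_A):=\prod_{w\in A\setminus D}f(x_w\mid x_{A_{<w}}).
\]
Require that $h(x_A)/r(x_A)$ depend only on $x_{D\cup\pa(D)}$.

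A baseline satisfies both requirements.
For the second, the factors of $r$ belong to pairs protected by $\{s\}$, so the quotient is $\prod_{w\in D}h(x_w\mid x_{A_{<w}})$, and each of these conditionals has its blanket in $D\cup\pa(D)$.

Conversely, let $h$ be a positive solution.
The first requirement gives the identity of Theorem~\ref{thm: local} at the pairs protected by $\{s\}$.
The second gives it at the other pairs, because $r$ does not involve $x_v$.
So $h\in\M(\GG)$, and $h$ is a baseline by Lemma~\ref{lem: invariance}.
A positive solution can be detected by maximizing the smallest entry of $h$, which is a linear program of polynomial size.
\hfill$\square$

\section{Proofs for Section~\ref{sec: equivalence}}

\subsection{Proof of Proposition~\ref{prop: sandwich}}
We first note that $\GG$ and $\HH$ are $K$-equivalent if and only if they define the same relation $\sim_K$ for all state spaces.
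Necessity is clear.
For sufficiency, take a positive distribution faithful to $\GG^K$.
Its two conditionals given $\omega$ are related by $\sim_K$ for $\GG$, and hence for $\HH$.
By Lemma~\ref{lem: invariance}(4), it is Markov to $\HH^K$.
So every $m$-separation of $\HH^K$ holds in $\GG^K$, and the reverse follows by symmetry.

The implications $1\Rightarrow2$ and $4\Rightarrow3$ are now immediate.
Suppose that statement 4 fails for $K=I\cup J$.
We show that, after possibly exchanging the graphs, some setting lies in $\Ext_\I(\GG)\setminus\M_\I(\HH)$.
Then statements 2 and 3 both fail.

If $\M(\GG)\neq\M(\HH)$, use a setting whose members all equal one distribution that belongs to only one of these models.
Otherwise, we may assume that some set $C$ separates a set $B$ from $\omega$ in $\HH^K$ but not in $\GG^K$.
A connecting path in $\GG^K$ begins with an edge into $I$ or into $J$, say into $I$.
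It is then connecting in $\GG^I$ as well.
A distribution faithful to $\GG^I$ yields $f\sim_Ig$ for $\GG$ with $f(x_B\mid x_C)\neq g(x_B\mid x_C)$.
Assign $g$ to the member $I$ and $f$ to all other members.
This setting has the baseline $f$ for $\GG$, and its members for $I$ and $J$ violate pairwise invariance for $\HH$.

Finally, assume statement 4 and that no vertex is omitted by exactly one member.
Then $\GG$ and $\HH$ are Markov equivalent.
We apply Theorem~\ref{thm: SR} to $\GG^I$ and $\HH^I$, which have the same adjacencies.
There is no arrowhead at $\omega$.
So a disagreement can only occur on a v-structure or a discriminating path that starts at $\omega$ and ends at a vertex $c\notin I$.
Choose another member $J$ that omits $c$.
Then $\omega$ and $c$ are still nonadjacent in $\GG^{I\cup J}$ and $\HH^{I\cup J}$, and the same path gives a disagreement between these graphs.
This contradicts statement 4.
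\hfill$\square$

\subsection{Proof of Theorem~\ref{thm: order}}
The vertices are
\[
A=\{a_1,\ldots,a_n\},\quad B=\{b_1,\ldots,b_n\},\quad Y=\{y_1,\ldots,y_n\},\quad\text{and}\quad z_1,\ldots,z_k.
\]
For $R\subseteq A\times B$, let $\GG_R$ have the following edges:
\begin{itemize}
\item $a\rightarrow b$ for $(a,b)\in R$, and $a\leftrightarrow b$ for all other $(a,b)\in A\times B$;
\item $a_i\leftrightarrow y_i$ and $y_i\leftrightarrow z_k$ for all $i$;
\item a bidirected edge between every two vertices of $B\cup Y$;
\item for $l<k$, a bidirected edge between $z_l$ and every other vertex.
\end{itemize}
No bidirected edge joins a vertex to one of its ancestors.
The nonadjacent pairs are $\{a_i,a_{i'}\}$ and $\{a_i,y_{i'}\}$ for $i\neq i'$, and $\{z_k,v\}$ for $v\in A\cup B$.
Each is $m$-separated by the empty set, so $\GG_R$ is a directed MAG.

The targets $I_0,\ldots,I_{k+1}$ are the complements of
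\[
C_0=B\cup Y,\quad C_1=Y\cup\{z_1\},\quad C_l=\{z_{l-1},z_l\}\ \ (2\leq l\leq k),\quad C_{k+1}=A.
\]
These sets cover the vertices, so $\I$ is conservative.
We write $f_l$ for $f^{(I_l)}$.

\emph{The Markov model.}
A positive distribution lies in $\M(\GG_R)$ if and only if
\begin{equation}
\label{eqn: model}
\begin{gathered}
\text{its margin on $A\cup Y\cup\{z_k\}$ is Markov to the induced subgraph,}\\
\text{and}\quad X_{z_k}\indep X_{A\cup B}.
\end{gathered}
\end{equation}
Both conditions follow from $m$-separation.
For sufficiency, apply Theorem~\ref{thm: local} with the order $A$, $Y$, $z_k$, $B$, $z_1,\ldots,z_{k-1}$, and let $(v,S)$ be an ordered local pair.
The first condition covers $v\in A\cup Y\cup\{z_k\}$.
If $v=z_l$ with $l<k$, the blanket is all of $S\setminus v$.
The same is true for $v\in B$, unless $z_k\in S\subseteq A\cup B\cup\{z_k\}$.
In that case only $z_k$ is missing from the blanket, and the second condition applies.
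Neither condition depends on $R$.

\emph{The invariances.}
Only vertices of $B$ can have parents.
So $C_l$ for $l\geq1$ and $C_l\cap C_{l'}$ for $l\neq l'$ are ancestrally closed.
By Lemma~\ref{lem: invariance}, the relations $\sim_{I_l}$ for $l\geq1$ and $\sim_{I_l\cup I_{l'}}$ for $l\neq l'$ say that these margins agree.
Hence $\M_\J(\GG_R)$ is independent of $R$ for every subcollection $\J$ of $\I$.
This proves property 1.

To describe $\sim_{I_0}$, define for $P\subseteq A$
\[
B_P:=\{b\in B:\pa(b)=P\},\qquad Y_P:=\{y_i:a_i\notin P\}.
\]
Let $H\subseteq B\cup Y$ be a head protected by $I_0$, and put $P=\pa(H)$.
No vertex of $P$ is joined to $H$ by a bidirected edge, since it would then lie in $D(H)\cap I_0$.
It follows that
\begin{equation}
\label{eqn: protected}
H\subseteq B_P\cup Y_P\qquad\text{and}\qquad\tail(H)=P.
\end{equation}

\emph{Property 2.}
Let $\J=\{I_l:l\in L\}$ with $|L|\leq k$.
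Then $L$ omits some $r\in\{0,\ldots,k\}$.
We show that every $(f_l)_{l\in L}$ in $\M_\J(\GG_R)$ has a baseline.
This gives $\Ext_\J(\GG_R)=\M_\J(\GG_R)$, which is independent of $R$.
Generate a positive distribution $h$ as follows.
\begin{enumerate}[1.]
\item Draw $X_Y$ from the common margin of those of $f_0,f_1$ that are present, or uniformly if neither is.
\item For $l=1,\ldots,k$ in turn, draw $X_{z_l}$ from $f_l(x_{z_l}\mid x_{C_l\setminus z_l})$ if $l\in L$.
If $l\notin L$, draw it independently of the earlier variables, from $f_{l+1}(x_{z_l})$ if $l<k$ and $l+1\in L$, and uniformly otherwise.
\item Independently draw $X_A$ from $f_{k+1}(x_A)$ if $k+1\in L$, and uniformly otherwise.
This is a product law, as there are no edges within $A$.
\item If $0\in L$, draw the nonempty blocks $X_{B_P}$ conditionally independently from $f_0(x_{B_P}\mid x_{Y_P},x_P)$.
Otherwise draw $X_B$ uniformly and independently.
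\end{enumerate}
By pairwise invariance and induction on $l$, we have $h(x_{C_l})=f_l(x_{C_l})$ for all $l\in L\setminus\{0\}$.
If $0\in L$, then $X_{Y_P}\indep X_P$ under both $h$ and $f_0$, so
\[
h(x_{B_P},x_{Y_P}\mid x_P)=f_0(x_{Y_P})\,f_0(x_{B_P}\mid x_{Y_P},x_P)=f_0(x_{B_P},x_{Y_P}\mid x_P).
\]
By \eqref{eqn: protected}, $h$ and $f_0$ agree on all factors protected by $I_0$.

The first condition in \eqref{eqn: model} holds for $h$ because $Y\cup\{z_k\}$ is a clique and $X_A$ has an independent product law.
The second is clear if $0\notin L$.
If $0\in L$, then $r\geq1$, and $(X_{z_r},\ldots,X_{z_k})$ is independent of $X_{A\cup B\cup Y}$.
Thus $h$ is a baseline.

\emph{Property 3.}
Fix $i,j\in[n]$, write $z_0:=y_i$, and choose $k/(k+1)<\rho<1$.
Consider the binary setting
\[
f_0=\pi_{\{b_j,y_i\}},\qquad f_l=\pi_{\{z_{l-1},z_l\}}\ \ (1\leq l\leq k),\qquad f_{k+1}\text{ uniform}.
\]
Its members are Markov by Lemma~\ref{lem: parity}.
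We show that it lies in $\Ext_\I(\GG_R)$ if and only if $(a_i,b_j)\in R$.
It follows that $\Ext_\I(\GG_R)$ determines $R$.

Suppose that $(a_i,b_j)\notin R$.
Then no parent of $b_j$ has a bidirected edge to $b_j$ or $y_i$, so $I_0$ protects the head $\{b_j,y_i\}$.
Under a baseline, $X_{b_j}$ is uniform, and any two consecutive variables along $b_j,z_0,z_1,\ldots,z_k$ differ with probability $(1-\rho)/2$.
Hence $X_{b_j}$ and $X_{z_k}$ differ with probability at most $(k+1)(1-\rho)/2<1/2$.
This contradicts their independence.

Suppose that $(a_i,b_j)\in R$, and let $h(x)$ be proportional to $\prod_{l=1}^k(1+\rho x_{z_{l-1}}x_{z_l})$.
Then $h$ satisfies \eqref{eqn: model} and agrees with $f_l$ on $C_l$ for $l\geq1$.
No set $B_P\cup Y_P\cup P$ contains both $b_j$ and $y_i$, so $h$ and $f_0$ are both uniform on each such set.
By \eqref{eqn: protected}, $h$ is a baseline.

\emph{The last assertion.}
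Suppose that such a collection $\J$ exists.
For $a\in A$ and $b\in B$, compare the graph whose only edge is $a\rightarrow b$ with the graph whose only edge is $a\leftrightarrow b$.
They are Markov equivalent, and the sets $C_l\cap C_{l'}$ with $l\neq l'$ avoid $a$ and $b$.
So they have the same pairwise invariant settings and, by Theorem~\ref{thm: graphs}, the same settings with a baseline.
Their interventional graphs for $\J$ are therefore Markov equivalent.
If some $J\in\J$ contained $a$ but not $b$, its intervention node would be separated from $b$ by the empty set in the second graph only.
Hence every member of $\J$ that meets $A$ contains $B$.

Consequently, in $\GG_R^\J$ every neighbor of a vertex $a\in A$ is adjacent or equal to each $b\in B$.
The only edge marks that depend on $R$ are those at $a$ on edges between $a\in A$ and $b\in B$.
So the v-structures do not depend on $R$.
There are also no discriminating paths.
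On such a path $v_1$ has both an arrowhead and the child $c$, so $v_1\in A$ and $c\in B$, and then $v_0$ is adjacent to $c$.
By Theorem~\ref{thm: SR}, all the graphs $\GG_R^\J$ are Markov equivalent.
This contradicts property 3.
\hfill$\square$

\end{document}
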